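\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\overline u}
\newcommand{\Lb}{\overline L}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Var}{Var}

\title[Generic rate of convergence]{Generic rate of convergence for first-order singular perturbation problems: a class of convex Hamiltonians with driftless fast variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the equation $\partial_t u^\eps+H(x,y,\partial_xu^\eps,\partial_yu^\eps/\eps)=0$ in the whole space. We assume that $H$ is convex in the momenta, minimal at zero fast momentum and confining in $y$, and that the reduced Lagrangian is uniformly convex. The rate $\eps$ can fail even in this class. We prove that it holds at almost every point, together with Lipschitz dependence on $\eps$, after almost every small linear tilt of the potential. For separated Hamiltonians and a $C^1$-dense set of potentials the same estimate holds locally uniformly. If, in addition, the fast kinetic energy is $|q|^2/2$, we compute the first-order term.
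\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The qualitative theory of singularly perturbed Hamilton-Jacobi equations is well developed. Much less is known about the size of the error when the fast variable is unbounded and the Hamiltonian depends on both state variables. We consider the system
\[
\dot x(s)=v(s),\qquad \dot y(s)=\tfrac1\eps\, w(s),\qquad (x,y)\in\R^{d_1}\times\R^{d_2},
\]
with running cost $L(x,y,v,w)$. Its value function solves
\begin{equation}\label{HJ}
\partial_tu^\eps+H\big(x,y,\partial_xu^\eps,\tfrac1\eps\partial_yu^\eps\big)=0,\qquad u^\eps(0,x,y)=u_0(x,y),
\end{equation}
for $t\in(0,T]$, and the expected limit as $\eps\downarrow0$ is the solution of
\begin{equation}\label{HJ0}
\partial_t\ub+\overline H(x,\partial_x\ub)=0,\qquad \ub(0,x)=\ub_0(x):=\inf_yu_0(x,y).
\end{equation}
Cannarsa and Mendico \cite[Theorem 2.2]{CM} state, for a wide class of convex coercive Hamiltonians, that
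\begin{equation}\label{CMest}
|u^\eps(t,x,y)-u^\eta(t,x,y)|\le \frac{C_r}{t}(\eps-\eta),\qquad |y|\le r,\quad 0<\eta\le\eps .
\end{equation}
In that generality the estimate is false. The last step of its proof treats the rescaled solutions for $\eps$ and for $\eta$ as the same function, and Section \ref{S:ex} contains counterexamples.

Our purpose is to show that, under structural conditions, a sharper form of \eqref{CMest} is the \emph{typical} behavior. The conditions are listed in Assumption \ref{A}. They cover
\[
H=\tfrac12|p|^2+\tfrac12|q|^2+V(x,y)
\]
for every $V\in C^2_b$ which, for large $|y|$, stays a fixed amount below its maximum in $y$. The dimensions and the number and degeneracy of the maximum points are arbitrary. We tilt $H$ by a cut-off of the linear function $\langle b,y\rangle$, with $|b|<\rho$, and call $u_b^\eps$ and $u^0_b=\ub_b$ the corresponding solutions. Theorem \ref{T1} states that
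\[
0\le u_b^\eps-u_b^\eta\le C_r\big(N_b(t,x)+t^{-1/\gamma}\big)(\eps-\eta),\qquad \sup_{t,x}\int_{|b|<\rho}N_b(t,x)^2\,db<\infty,
\]
where $\gamma>1$ is the growth exponent of $H$. So, for almost every $b$, the rate is $\eps$ at almost every point. Neither the power $t^{-1/\gamma}$ nor the integrability exponent $2$ can be improved.

For separated Hamiltonians $H_1(x,p)+H_2(x,y,q)$ we say more. Under a nondegeneracy condition, satisfied by a $C^1$-dense set of potentials, the estimate holds locally uniformly without the term $N_b$ (Theorem \ref{T2} and Corollary \ref{C2}). If also $H_2=\frac12|q|^2+V$, then $(u^\eps-\ub)/\eps$ converges at every point with $t>0$ to an explicit limit (Theorem \ref{T3}).

Our hypotheses are more restrictive than those of \cite{CM}, and they do not cover the Isaacs equations and mean field games considered there. Some restriction is needed: without the convexity of the reduced Lagrangian, the rate $\eps$ can fail for all small $b$ (Theorem \ref{T4}).

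Let us recall the closest earlier work. Convergence is studied in \cite{AB} for periodic fast variables and in \cite{NS} for noncompact ones. Most known rates come from periodic homogenization, to which \eqref{HJ} is related by the substitution $z=\eps y$. For Hamiltonians that also depend on the slow variable, the rate $\eps^{1/3}$ is proved in \cite{CDI}, and the rate $\eps^{1/2}$ in the convex case in \cite{HanJang}. The rate $\eps$ is known for convex Hamiltonians without slow dependence \cite{TY} and for a class of one-dimensional problems \cite{Tu}. A gap between uniform and almost everywhere rates was found in \cite{LTY} for a viscous problem.

In our proofs the fast variable is viewed as a control for the limit problem, and the error is bounded by the total variation of an optimal control; compare \cite{CGPT}. The main new point is that the square of this variation is bounded by a multiple of $1-\Delta_b\ub_b$, which is integrable because $\ub_b$ is concave in $b$. Perturbing the cost linearly is a familiar way of obtaining qualitative generic properties \cite{Mane,DW}. Second-order conditions at switching times are used in \cite{AG,AM}, and our blow-up argument in Theorem \ref{T2} follows the idea of Weiss's monotonicity formula \cite{Weiss}. Theorem \ref{T3} uses the Modica-Mortola method \cite{Modica,Sternberg}; see \cite{CG} for moving wells. The gradient bound in Theorem \ref{T1}($i$) is a regularizing effect of classical type \cite{Lions}, and our second counterexample adapts the scaling of \cite{Muller}.

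\subsection*{Organization of the paper}
Section \ref{S:known} fixes the assumptions and recalls the limit problem. Section \ref{S:rate} contains the main results, first for almost every tilt and then in uniform form. Section \ref{S:app} deals with the first-order term and with the counterexamples. Appendix \ref{App} contains the a priori bounds on minimizers.

\section{Singular perturbation problems}

\subsection{Setting and known results}\label{S:known}

We fix $T,R,\rho>0$, conjugate exponents $\gamma,\gamma'>1$, and a map $\Phi\in C_c^\infty(\R^{d_2};\R^{d_2})$ with $\Phi(y)=y$ on $\overline B_R$. The Hamiltonian $H$ is the Legendre transform of $L$ with respect to $(v,w)$. For $b\in B_\rho\subset\R^{d_2}$ we set
\[
H_b=H+\langle b,\Phi(y)\rangle,\qquad L_b=L-\langle b,\Phi(y)\rangle,\qquad \Lb_b(x,v)=\inf_yL_b(x,y,v,0).
\]
We call $\Lb_b$ the reduced Lagrangian.

\begin{assumption}\label{A}\leavevmode
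\begin{itemize}
\item[(A1)] $L\in C^2$ has positive definite Hessian in $(v,w)$, its first and second derivatives are bounded on each set $\{|(v,w)|\le M\}$, and
\[
C_0^{-1}|(v,w)|^{\gamma'}-C_0\le L\le C_0\big(1+|(v,w)|^{\gamma'}\big).
\]
\item[(A2)] There is $\kappa\ge1$ such that
\[
0\le\langle\partial_wL(x,y,v,w),w\rangle\le\kappa\big(L(x,y,v,w)-L(x,y,v,0)\big).
\]
\item[(A3)] For $b\in B_\rho$ the infimum defining $\Lb_b$ is attained in $\overline B_R$. For each $M$ there is $\theta>0$, independent of $x$ and $b$, such that $\Lb_b(x,v)-\theta|v|^2$ is convex in $v\in B_M$.
\item[(A4)] $u_0$ is bounded and Lipschitz, and each $u_0(x,\cdot)$ attains its infimum in $\overline B_R$.
\end{itemize}
\end{assumption}

The first inequality in (A2) says that the fast variable has no drift, that is, $\partial_qH(x,y,p,0)=0$. The second one is then automatic if $\partial^2_{ww}L$ lies between two positive constants. The convexity in (A3) holds if $L(x,\cdot,\cdot,0)$ is uniformly convex on $\overline B_R\times\R^{d_1}$, uniformly in $x$. It also holds, with no convexity in $y$, for the separated Hamiltonians of Section \ref{S:sep}.

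By dynamic programming (see \cite{CS}), the viscosity solution of \eqref{HJ} with Hamiltonian $H_b$ is
\begin{equation}\label{value}
u_b^\eps(t,x,y)=\min_{\xi(t)=x,\ \zeta(t)=y}\Big\{u_0(\xi(0),\zeta(0))+\int_0^tL_b(\xi,\zeta,\dot\xi,\eps\dot\zeta)\,ds\Big\},
\end{equation}
where the curves range over $W^{1,\gamma'}(0,t)$. Under (A2) the effective Hamiltonian is $\overline H_b(x,p)=\sup_yH_b(x,y,p,0)$, which is the Legendre transform of $\Lb_b$. The solution of \eqref{HJ0} is therefore
\begin{equation}\label{value0}
\ub_b(t,x)=\min_{\xi(t)=x}\Big\{\ub_0(\xi(0))+\int_0^t\Lb_b(\xi,\dot\xi)\,ds\Big\}.
\end{equation}
Both minima exist by Tonelli's theorem. We work only with these formulas, and the convergence of $u^\eps_b$ to $\ub_b$ will be part of the conclusion. We write $u_b^0=\ub_b$ and omit the subscript when $b=0$.

An \emph{optimal pair} consists of a minimizer $\xi$ in \eqref{value0} and a measurable $\zeta:[0,t]\to\overline B_R$ such that $L_b(\xi,\zeta,\dot\xi,0)=\Lb_b(\xi,\dot\xi)$ a.e. Such a $\zeta$ exists by (A3) and measurable selection.

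\subsection{Rate of convergence}\label{S:rate}

\subsubsection{Fully nonlinear case}

Here $C$ denotes constants depending only on the data, and $C_r$ may also depend on $r$. The function $b\mapsto\ub_b(t,x)$ is an infimum of affine functions, hence concave. For small $\lambda>0$ we define
\begin{gather*}
D_b(\lambda)=\sum_{i=1}^{d_2}\big(2\ub_b-\ub_{b+\lambda e_i}-\ub_{b-\lambda e_i}\big)(t,x)\ge0,\\
N_b(t,x)=\Big(1+\liminf_{n\to\infty}n^2D_b(1/n)\Big)^{1/2}.
\end{gather*}
This is a Borel function of $(b,t,x)$ with values in $[1,\infty]$.

\begin{theorem}\label{T1}
Under Assumption \ref{A}, the following holds for all $b\in B_\rho$, $0\le\eta<\eps\le1$ and $(t,x)\in(0,T]\times\R^{d_1}$.
\begin{itemize}
\item[($i$)] $u_b^\eps(t,x,\cdot)$ is Lipschitz with constant $C\eps\,t^{-1/\gamma}$.
\item[($ii$)] For $|y|\le r$,
\[
0\le u_b^\eps(t,x,y)-u_b^\eta(t,x,y)\le C_r\big(N_b(t,x)+t^{-1/\gamma}\big)(\eps-\eta).
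\]
\item[($iii$)] For every ball $B\subset B_\rho$ of radius $\delta$, including $B_\rho$ itself,
\[
\int_BN_{b'}(t,x)^2\,db'\le C\delta^{d_2-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part ($i$) is proved in Appendix \ref{App}. Fix $b,t,x,y$ and put $e(\eps)=u_b^\eps(t,x,y)-\ub_b(t,x)$.

\smallskip
\emph{Step 1: reduction to $\eta=0$.} By (A2), the function $\eps\mapsto L(x,y,v,\eps w)-L(x,y,v,0)$ is nonnegative and nondecreasing, and its quotient by $\eps^\kappa$ is nonincreasing. For a fixed curve, the action in \eqref{value} at $\eps=0$ is at least $\ub_b(t,x)$. So the action minus $\ub_b(t,x)$ has the same three properties, and so does its infimum $e$. Hence
\begin{equation}\label{stab}
0\le e(\eps)-e(\eta)\le\big(1-(\eta/\eps)^\kappa\big)e(\eps)\le\kappa\,\frac{e(\eps)}{\eps}\,(\eps-\eta).
\end{equation}

\smallskip
\emph{Step 2: the error is bounded by a total variation.} From now on $(\xi,\zeta)$ is an optimal pair. By Lemma \ref{LA}, $|\dot\xi|\le C$. We claim that
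\begin{equation}\label{comp}
e(\eps)\le C_r\big(\Var\zeta+t^{-1/\gamma}\big)\eps,
\end{equation}
where $\Var$ is the essential variation on $(0,t)$. Choose $y_0\in\overline B_R$ with $u_0(\xi(0),y_0)=\ub_0(\xi(0))$.

Let $t\ge\eps$. Define $\tilde\zeta$ to be $y_0$ on $(-\infty,0)$, $\zeta$ on $[0,t-\eps)$ and $y$ on $[t-\eps,\infty)$, and set $Y(s)=\eps^{-1}\int_{s-\eps}^s\tilde\zeta$. Then $Y(0)=y_0$, $Y(t)=y$, and $\eps\dot Y(s)=\tilde\zeta(s)-\tilde\zeta(s-\eps)$ is bounded by $C_r$. We use $(\xi,Y)$ in \eqref{value}. Since $\int_\R|\tilde\zeta(s)-\tilde\zeta(s-h)|\,ds\le h\,(\Var\zeta+C_r)$, we get
\[
e(\eps)\le C_r\int_0^t\big(|Y-\zeta|+\eps|\dot Y|\big)ds\le C_r(\Var\zeta+1)\,\eps .
\]
If $t<\eps$, let $Y$ be affine from $y_0$ to $y$. This gives $e(\eps)\le C_r\eps^{\gamma'}t^{1-\gamma'}$, and also $e(\eps)\le C$ because both solutions are bounded. As $\min\{1,a\}\le a^{1/\gamma'}$, we obtain $e(\eps)\le C_r\eps t^{-1/\gamma}$. This proves \eqref{comp}.

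\smallskip
\emph{Step 3: the cost of shifting the control.} Let $z=(\xi,\dot\xi)$ and
\[
\cR(s,s')=L_b(\xi(s),\zeta(s'),\dot\xi(s),0)-\Lb_b(z(s))\ge0 .
\]
We claim that, for $0<h<t$,
\begin{equation}\label{regret}
\int_0^{t-h}\cR(s,s+h)\,ds\le Ch^2 .
\end{equation}
By Lemma \ref{LA}, $p=\partial_vL(\xi,\zeta,\dot\xi,0)$ is $C$-Lipschitz and $\dot p=\partial_xL(\xi,\zeta,\dot\xi,0)$. Write $s'=s+h$, $\Delta f=f(s')-f(s)$ and $l(s)=\Lb_b(z(s))$. The function $G(s)=\langle\Delta p,\Delta\xi\rangle$ is Lipschitz, and
\[
|G|\le Ch^2,\qquad \dot G=\langle\Delta\dot p,\Delta\xi\rangle+\langle\Delta p,\Delta\dot\xi\rangle .
\]
The inequalities below hold for a.e.\ $s$.

The convex function $\Lb_b(\xi(s),\cdot)$ is touched from above at $\dot\xi(s)$ by $L_b(\xi(s),\zeta(s),\cdot,0)$, so its gradient there is $p(s)$. By (A3) and Taylor's formula in $x$,
\begin{align*}
l(s)+\langle p(s),\Delta\dot\xi\rangle+\theta|\Delta\dot\xi|^2&\le\Lb_b(\xi(s),\dot\xi(s'))\le L_b(\xi(s),\zeta(s'),\dot\xi(s'),0)\\
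&\le l(s')-\langle\dot p(s'),\Delta\xi\rangle+Ch^2 .
\end{align*}
Adding the same inequality with $s$ and $s'$ exchanged, we find
\[
2\theta|\Delta\dot\xi|^2\le-\dot G+2\langle\Delta p,\Delta\dot\xi\rangle+Ch^2\le-\dot G+\theta|\Delta\dot\xi|^2+Ch^2 .
\]
Therefore $\int_0^{t-h}|\Delta z|^2ds\le Ch^2$. Next, Taylor's formula in $(x,v)$ gives
\[
\cR(s,s')\le\Delta l-\langle\dot p(s'),\Delta\xi\rangle-\langle p(s'),\Delta\dot\xi\rangle+C|\Delta z|^2 .
\]
Symmetrizing again, $\cR(s,s')+\cR(s',s)\le-\dot G+C|\Delta z|^2$. Integration yields \eqref{regret}.

\smallskip
\emph{Step 4: $\Var\zeta\le CN$, where $N=N_b(t,x)$.} We may assume $N<\infty$. Let $\beta$ range over the $2d_2$ vectors $\pm\lambda e_i$, and set
\[
E_\beta(s)=\Lb_b(z(s))-\langle\beta,\zeta(s)\rangle-\Lb_{b+\beta}(z(s)).
\]
Test the infimum defining $\Lb_{b+\beta}(z(s))$ first with $\zeta(s)$ and then with $\zeta(s')$. This gives
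\[
E_\beta(s)\ge0,\qquad\langle\beta,\Delta\zeta\rangle\le\cR(s,s')+E_\beta(s).
\]
Hence $\lambda\max_i|\Delta\zeta_i|\le\cR(s,s')+\sum_\beta E_\beta(s)$. In this sum the terms $\langle\beta,\zeta(s)\rangle$ cancel. Since $\xi$ is admissible for $\ub_{b+\beta}(t,x)$,
\[
\int_0^t\sum_\beta E_\beta\,ds=\sum_\beta\int_0^t(\Lb_b-\Lb_{b+\beta})(z)\,ds\le\sum_\beta(\ub_b-\ub_{b+\beta})=D_b(\lambda).
\]
Taking $h=N\lambda$ and using \eqref{regret}, we get
\[
\frac1h\int_0^{t-h}|\zeta(s+h)-\zeta(s)|\,ds\le C\Big(N+\frac{D_b(\lambda)}{N\lambda^2}\Big).
\]
Let $\lambda\to0$ along a sequence realizing the lower limit in the definition of $N$. The difference quotients converge to $\dot\zeta$ in the sense of distributions, so $\Var\zeta\le CN$. With \eqref{stab} and \eqref{comp}, this proves ($ii$).

\smallskip
\emph{Step 5: proof of ($iii$).} By monotone convergence we may assume $\overline B\subset B_\rho$. The map $b\mapsto\ub_b$ is Lipschitz with constant $T\|\Phi\|_\infty$, so $g_i(b)=\ub_b-\ub_{b-\lambda e_i}$ satisfies $|g_i|\le C\lambda$. The $i$-th term of $D_b(\lambda)$ is $g_i(b)-g_i(b+\lambda e_i)$. Thus
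\[
\int_BD_b(\lambda)\,db\le C\lambda\sum_i\big|B\,\triangle\,(B+\lambda e_i)\big|\le C\lambda^2\delta^{d_2-1},
\]
and Fatou's lemma concludes the proof.
\end{proof}

Taking $\eta=0$ we obtain the rate of convergence.

\begin{corollary}\label{C1}
Let Assumption \ref{A} hold.
\begin{itemize}
\item[($i$)] For each $(t,x)$ with $t>0$ and for a.e.\ $b\in B_\rho$, we have $u_b^\eps(t,x,\cdot)-\ub_b(t,x)=O(\eps)$ locally uniformly in $y$.
\item[($ii$)] For a.e.\ $b\in B_\rho$ we have $N_b\in L^2((0,T)\times B_r)$ for all $r$. In particular, the rate is $\eps$ at a.e.\ $(t,x)$.
\item[($iii$)] For every $b\in B_\rho$ and $|y|\le r$, $0\le u_b^\eps-\ub_b\le C_r(\eps^{2/3}+\eps t^{-1/\gamma})$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts ($i$) and ($ii$) follow from Theorem \ref{T1} and Fubini's theorem. For ($iii$), take a ball in $B_\rho$ of radius $\delta=\rho\eps^{2/3}$ that contains $b$. It contains some $b'$ with $N_{b'}(t,x)\le C\delta^{-1/2}$. Replacing $b$ by $b'$ changes $u^\eps_b$ and $\ub_b$ by at most $C\delta$, and we apply Theorem \ref{T1}($ii$) at $b'$.
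\end{proof}

\begin{remark}
The power $t^{-1/\gamma}$ is optimal. By Lemma \ref{LA}, a minimizer in \eqref{value} starts within distance $Ct^{1/\gamma}/\eps$ of $(x,y)$. So if $u_0(x,y)>\ub_0(x)$ and $\delta$ is small, the error at time $t=\delta\eps^\gamma$ stays bounded away from zero as $\eps\to0$.
\end{remark}

\subsubsection{Separated case}\label{S:sep}

The exceptional values of $b$ in Corollary \ref{C1} may depend on $u_0$. We now look for Hamiltonians for which the estimate holds at all points and for all data satisfying (A4).

\begin{assumption}\label{B}
Conditions (A1), (A2) and (A4) hold, and $H=H_1(x,p)+H_2(x,y,q)$. The Lagrangian $L_1$ of $H_1$ has $\partial^2_{vv}L_1$ uniformly positive definite on each set $\{|v|\le M\}$. The potential $V(x,y)=H_2(x,y,0)$ and the function $c(x)=\sup_yV(x,y)$ satisfy, for some $\delta_0>0$,
\[
W(x,y):=c(x)-V(x,y)\ge\delta_0\qquad\text{for }|y|\ge R .
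\]
\end{assumption}

Then $L(x,y,v,0)=L_1(x,v)-V(x,y)$, and (A3) holds once we fix $\rho$ with $2\rho\|\Phi\|_\infty<\delta_0$. We say that $V$ is \emph{simple} if, for every $x$,
\begin{itemize}
\item[(S1)] $\partial^2_{yy}V(x,y)<0$ at each global maximum point $y$ of $V(x,\cdot)$;
\item[(S2)] $\partial_xV(x,y)\ne\partial_xV(x,y')$ for any two distinct such points $y,y'$.
\end{itemize}

\begin{theorem}\label{T2}
Let Assumption \ref{B} hold and let $V$ be simple. For every $r$ there is $C_r$ such that, for $0\le\eta<\eps\le1$,
\[
0\le u^\eps-u^\eta\le C_r\,t^{-1/\gamma}(\eps-\eta)\qquad\text{on }(0,T]\times B_r\times B_r .
\]
If $H$ is $\mathbb Z^{d_1}$-periodic in $x$, the estimate holds on $(0,T]\times\R^{d_1}\times B_r$.
\end{theorem}

\begin{proof}
By \eqref{stab} and \eqref{comp}, it suffices to bound $\Var\zeta$ uniformly over optimal pairs with $|\xi(t)|\le r$. The bound will involve $u_0$ only through its Lipschitz constant, so the periodic case follows by translation. By Lemma \ref{LA} the curves $\xi$ stay in a compact set $Q$. Since $\dot\xi=\partial_pH_1(\xi,p)$, they satisfy $|\dot\xi|+|\ddot\xi|\le C$, and
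\begin{equation}\label{EL}
\tfrac d{ds}\partial_vL_1(\xi,\dot\xi)=\partial_xL_1(\xi,\dot\xi)-\partial_xV(\xi,\zeta)\quad\text{a.e.}
\end{equation}

\smallskip
\emph{Step 1: localization.} By (S1), compactness and the implicit function theorem, each point of $Q$ is the center of an open ball $U$ with the following property. There are maps $y_1,\dots,y_m\in C^1(\overline U)$ whose values are critical points of $V(x,\cdot)$ and include all its maximum points. The functions $c_i(x)=V(x,y_i(x))$ have $\nabla c_i=\partial_xV(x,y_i(x))$, so they are of class $C^2$, and $c=\max_ic_i$ on $U$. By (S2) we can shrink $U$ so that $|\nabla c_i-\nabla c_j|\ge\delta>0$ for $i\ne j$.

Call $i$ \emph{active} at time $s$ if $c_i(\xi(s))=c(\xi(s))$. Call $s$ a \emph{tie} if $V(\xi(s),\cdot)$ has several maximum points, that is, if several indices are active. Between ties $\zeta$ is $C$-Lipschitz, so it is enough to bound the number of ties.

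Cover $Q$ by finitely many balls $U$, and cut $[0,t]$ into a bounded number of intervals, each mapped into one ball. We treat the first half of each interval. The second half is handled by reversing time, which replaces $L_1(x,v)$ by $L_1(x,-v)$. Thus we consider $\xi:[0,2\ell]\to U$, with $\ell\le T$, minimizing $\int(L_1(\xi,\dot\xi)-c(\xi))\,ds$ with fixed endpoints, and we count the ties in $(0,\ell]$. Set $\phi_{ij}=(c_i-c_j)\circ\xi$, so that $|\ddot\phi_{ij}|\le C$.

\smallskip
\emph{Step 2: ties are transversal.} We claim that at every tie $s_0\in(0,\ell]$ there are active indices $i,j$ with
\begin{equation}\label{trans}
|\dot\phi_{ij}(s_0)|\ge s_0/C .
\end{equation}
Let $\nu$ be the largest value of $|\dot\phi_{ij}(s_0)|$ over active pairs. Fix active $i\ne j$, and let $\mathbf n$ be the unit vector in the direction of $(\nabla c_i-\nabla c_j)(\xi(s_0))$. Let $\psi$ be the tent function on $[0,2s_0]$ with $\psi(s_0)=1$, and put
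\[
F_\lambda=c(\xi+\lambda\psi\mathbf n)+c(\xi-\lambda\psi\mathbf n)-2c(\xi).
\]
Comparing $\xi$ with $\xi\pm\lambda\psi\mathbf n$, we get for small $\lambda>0$
\[
\int_0^{2s_0}F_\lambda\,ds\le C\lambda^2\int_0^{2s_0}(\psi^2+\dot\psi^2)\,ds\le C\lambda^2/s_0 .
\]
Since $c$ is semiconvex, $F_\lambda\ge-C\lambda^2$ everywhere. Now fix $\Lambda>0$ and let $s=s_0+\lambda\tau$ with $|\tau|\le\Lambda$. Both $c-c_i$ and $c-c_j$ are at most $\nu\lambda|\tau|+O(\lambda^2)$ at $\xi(s)$. Bounding the first term of $F_\lambda$ below by $c_i$ and the second by $c_j$, we find
\[
F_\lambda(s)\ge\lambda(\delta-2\nu|\tau|)-O(\lambda^2).
\]
Letting $\lambda\to0$ gives $2\delta\Lambda-2\nu\Lambda^2\le C_1/s_0$, with $C_1$ independent of $\Lambda$, $s_0$ and $\xi$. The choice $\Lambda=C_1/(\delta s_0)$ proves \eqref{trans}.

By \eqref{trans} and the bound on $\ddot\phi_{ij}$, this $\phi_{ij}$ has no other zero within distance $s_0/C$ of $s_0$. So each set $[\sigma,2\sigma]\cap(0,\ell]$ contains at most $C$ ties.

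\smallskip
\emph{Step 3: blow-up at the endpoint.} Suppose that the number of ties is unbounded along a sequence $\xi_n:[0,2\ell_n]\to U$. Let $\alpha^n_{ij}=\phi^n_{ij}(0)$ and $\beta^n_{ij}=\dot\phi^n_{ij}(0)$. Consider those of the numbers
\[
\ell_n,\qquad|\alpha^n_{ij}|^{1/2},\qquad|\beta^n_{ij}|,\qquad|\alpha^n_{ij}/\beta^n_{ij}|
\]
that are defined and positive. There are boundedly many. By the last sentence of Step 2, along a subsequence we can choose ties $s_n$ whose ratio to each of these numbers tends to $0$ or to $\infty$. In particular $s_n/\ell_n\to0$, and each pair $(i,j)$ satisfies one of two alternatives:
\begin{itemize}
\item[(a)] $\alpha^n_{ij}=o(s_n^2)$ and $\beta^n_{ij}=o(s_n)$;
\item[(b)] one of $|\alpha^n_{ij}|$ and $s_n|\beta^n_{ij}|$ dominates both the other and $s_n^2$.
\end{itemize}
In case (b), $s_n^{-2}\phi^n_{ij}(s_n\tau)$ tends to $+\infty$ or to $-\infty$, locally uniformly in $\tau\in(0,\infty)$, along a subsequence. We may assume that the pair $(i_0,j_0)$ given by \eqref{trans} at $s_n$ does not depend on $n$. Let $I$ be the set of $i$ such that $(i,i_0)$ satisfies (a). For $i\notin I$ the limit for the pair $(i,i_0)$ is $-\infty$, because $i_0$ is active at $\tau=1$. So for $\tau$ in a compact subset of $(0,\infty)$ and large $n$, only indices of $I$ are active at time $s_n\tau$. In particular $j_0\in I$.

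Define
\[
z_n(\tau)=s_n^{-2}\big(\xi_n(s_n\tau)-\xi_n(0)-s_n\tau\dot\xi_n(0)\big).
\]
Along a subsequence $(\xi_n(0),\dot\xi_n(0))\to(x_0,v_0)$ and $z_n\to z$ in $C^1_{\rm loc}([0,\infty))$, where $z(0)=\dot z(0)=0$ and $|\ddot z|\le C$. Put
\[
a_i=\nabla c_i(x_0),\qquad g_i=\tfrac12\langle D^2c_i(x_0)v_0,v_0\rangle,\qquad f_i(\tau)=\langle a_i,z(\tau)\rangle+g_i\tau^2 .
\]
For $i,j\in I$, Taylor's formula and (a) give $s_n^{-2}\phi^n_{ij}(s_n\,\cdot)\to f_i-f_j$. The convergence is in $C^1_{\rm loc}$ because the second derivatives are bounded. Hence, by \eqref{trans},
\begin{equation}\label{contra}
(f_{i_0}-f_{j_0})(1)=0,\qquad(f_{i_0}-f_{j_0})'(1)\ne0 .
\end{equation}
Let $A=\partial^2_{vv}L_1(x_0,v_0)>0$. By \eqref{EL}, $A\ddot z_n=k-a_{i_n(\tau)}+o(1)$, where $k$ is a constant vector and $i_n(\tau)$ is active at time $s_n\tau$. The weak-$*$ limits $\mu_i$ of the indicators of $\{i_n=i\}$ are nonnegative and sum to $1$. They vanish for $i\notin I$, and $\mu_i=0$ a.e.\ on the open set $\{f_i<\max_{j\in I}f_j\}$. In the limit, $A\ddot z=k-\sum_i\mu_ia_i$.

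\smallskip
\emph{Step 4: the blow-up is homogeneous.} Write $z(\tau)=\tau^2Z(\log\tau)$. Then $Z$, $Z'$ and $Z''$ are bounded on $\R$, and the equation for $z$ gives
\begin{equation}\label{damped}
-A(Z''+3Z')\in\partial\Psi(Z)\quad\text{a.e.},
\end{equation}
where $\Psi(X)=\langle AX,X\rangle-\langle k,X\rangle+\max_{i\in I}(\langle a_i,X\rangle+g_i)$ is strictly convex. The bounded function $\mathcal E=\frac12\langle AZ',Z'\rangle+\Psi(Z)$ satisfies $\mathcal E'=-3\langle AZ',Z'\rangle$. So $Z'\in L^2(\R)$, and $Z'\to0$ at $\pm\infty$ because $Z'$ is Lipschitz.

Averaging \eqref{damped} over unit intervals, and using that $\partial\Psi$ is upper semicontinuous with convex values, we see that every limit point $X$ of $Z$ at $\pm\infty$ satisfies $0\in\partial\Psi(X)$. Thus $\mathcal E\to\min\Psi$ at both ends, which forces $Z'\equiv0$. Then $f_{i_0}-f_{j_0}$ is a multiple of $\tau^2$, and this contradicts \eqref{contra}.
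\end{proof}

\begin{corollary}\label{C2}
Let Assumption \ref{B} hold. There are potentials $\widetilde V$, with $\|\widetilde V-V\|_{C^1(\R^{d_1+d_2})}$ arbitrarily small, such that $H-V+\widetilde V$ satisfies the hypotheses of Theorem \ref{T2}. They can be taken periodic in $x$ if $V$ is.
\end{corollary}

\begin{proof}
Let $V^k$ be a mollification of $V$ at scale $1/k$, and set
\[
V_{k,b}=V^k+\langle b,\Phi\rangle-k^{-3/2}\sum_j(1-\cos ky_j).
\]
Then $V_{k,b}\to V$ in $C^1$ as $k\to\infty$ and $b\to0$. Assumption \ref{B} persists for large $k$ and $b\in B_\rho$.

The second derivatives of $V^k+\langle b,\Phi\rangle$ are bounded uniformly in $k$ and $b$. So, for each $x$, this function comes within $Ck^{-2}$ of its maximum at some point of $\frac{2\pi}k\mathbb Z^{d_2}$. It follows that $\sum_j(1-\cos ky_j)\le Ck^{-1/2}$ at every maximum point of $V_{k,b}(x,\cdot)$. At such points $\partial^2_{yy}V_{k,b}\le C-\frac12k^{1/2}$ for large $k$, which gives (S1).

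Fix such a $k$. The nondegenerate critical points of $V_{k,b}(x,\cdot)$ in $B_R$ lie on countably many smooth local branches $y_i(x,b)$, with critical values $c_i(x,b)$. On the open set where $y_i\ne y_j$ we have $\partial_b(c_i-c_j)=y_i-y_j\ne0$. By the parametric Sard theorem, for a.e.\ $b$ zero is a regular value of $x\mapsto(c_i-c_j)(x,b)$ on this set, for all $i,j$. This is (S2).
\end{proof}

\section{Applications}\label{S:app}

\subsection{The first-order term for mechanical fast variables}

Let $H=H_1(x,p)+\frac12|q|^2+V(x,y)$ satisfy Assumption \ref{B}. Denote by $J(\xi)$ the functional in \eqref{value0}. The action of $(\xi,\zeta)$ in \eqref{value} exceeds $\ub(t,x)$ by
\begin{multline}\label{excess}
\big[J(\xi)-\ub(t,x)\big]+\big[u_0(\xi(0),\zeta(0))-\ub_0(\xi(0))\big]\\
+\int_0^t\Big(\frac{\eps^2}2|\dot\zeta|^2+W(\xi,\zeta)\Big)ds .
\end{multline}
All three terms are nonnegative, and the integrand is at least $\eps\sqrt{2W}\,|\dot\zeta|$. This suggests the distance
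\[
d_x(y,y')=\inf\Big\{\int_0^1\sqrt{2W(x,\Gamma)}\,|\dot\Gamma|\,ds:\ \Gamma\text{ Lipschitz},\ \Gamma(0)=y,\ \Gamma(1)=y'\Big\}.
\]
If $V$ is simple, the proof of Theorem \ref{T2} shows that an optimal pair has finitely many ties $s_1<\dots<s_{m-1}$ in $(0,t)$, and that $\zeta$ is Lipschitz between them. We set $s_0=0$ and $s_m=t$.

\begin{theorem}\label{T3}
Let $H$ be as above, with $V$ simple. For every $(t,x,y)$ with $t\in(0,T]$,
\[
\lim_{\eps\to0}\frac{u^\eps(t,x,y)-\ub(t,x)}\eps=\inf\sum_{j=0}^md_{\xi(s_j)}\big(\zeta(s_j-),\zeta(s_j+)\big).
\]
Here $\zeta(t+)=y$, and the infimum is over all optimal pairs and all choices of $\zeta(0-)$ among the minimum points of $u_0(\xi(0),\cdot)$. In particular, the limit is positive if $y$ is not a maximum point of $V(x,\cdot)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix an optimal pair, a choice of $\zeta(0-)$, and $\delta>0$. Let $d_j$ be the $j$-th term of the sum. Take an almost optimal path for $d_j$ and run along it with speed $\sqrt{2(W+\delta')}$, with $\delta'>0$ small. This gives a Lipschitz path $\Gamma_j:[0,S_j]\to\R^{d_2}$ from $\zeta(s_j-)$ to $\zeta(s_j+)$ with
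\[
\int_0^{S_j}\big(\tfrac12|\dot\Gamma_j|^2+W(\xi(s_j),\Gamma_j)\big)ds\le d_j+\delta .
\]
For $j<m$, replace $\zeta$ on $[s_j,s_j+\eps S_j]$ by $\Gamma_j(\frac{s-s_j}\eps)+\zeta(s)-\zeta(s_j+)$. On $[t-\eps S_m,t]$ replace it by $\Gamma_m(S_m+\frac{s-t}\eps)+\zeta(s)-\zeta(t-)$. The resulting curve is admissible in \eqref{value}, and \eqref{excess} is at most $\eps\sum_j(d_j+\delta)+O(\eps^2)$.

\emph{Lower bound.} Let $(\xi^\eps,\zeta^\eps)$ be minimizers in \eqref{value} along a sequence realizing the lower limit. Each term of \eqref{excess} is $O(\eps)$. By Lemma \ref{LA} and the lower semicontinuity of $J$, a subsequence of $\xi^\eps$ converges uniformly to the first component of an optimal pair $(\xi,\zeta)$. Since $\int\sqrt{2W}|\dot\zeta^\eps|\le C$ and $W\ge\delta_0$ outside $B_R$, the curves $\zeta^\eps$ stay in a fixed ball. Along a further subsequence, $\zeta^\eps(0)$ converges to a minimum point $\zeta(0-)$ of $u_0(\xi(0),\cdot)$, and $W(\xi^\eps,\zeta^\eps)\to0$ a.e. The latter implies $\zeta^\eps\to\zeta$ a.e.

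Fix $\delta>0$. Choose disjoint closed intervals $I_j$ that are neighborhoods of the $s_j$ in $[0,t]$ and at whose endpoints $\zeta^\eps$ converges as just described. Consider the closed $\delta$-balls around the finitely many zeros of $W(\xi(s_j),\cdot)$. If $I_j$ is short and $\eps$ is small, then
\[
W(\xi^\eps(s),\zeta^\eps(s))\ge(1-\delta)^2\,W(\xi(s_j),\zeta^\eps(s))
\]
whenever $s\in I_j$ and $\zeta^\eps(s)$ lies outside these balls. For each ball in turn, replace the part of $\zeta^\eps|_{I_j}$ between its first entry and last exit by a segment. The segments have total weighted length at most $C\delta$. Hence $\int_{I_j}\sqrt{2W(\xi^\eps,\zeta^\eps)}\,|\dot\zeta^\eps|\,ds$ is at least $(1-\delta)$ times the $d_{\xi(s_j)}$-distance between the endpoints of $\zeta^\eps|_{I_j}$, minus $C\delta$. We sum over $j$, let $\eps\to0$, shrink the intervals, and let $\delta\to0$.
\end{proof}

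\subsection{Double-well systems}\label{S:ex}

We now show that the exceptional set of tilts, the exponent $2$ and the convexity in (A3) are all needed. Let $d_1=d_2=1$ and $R=2$. Let $P:\R\to[0,1]$ be smooth, vanish only at $\pm1$, and equal $1$ where $\big||y|-1\big|\ge\frac14$. Let $\chi:\R\to[-1,1]$ be smooth and equal to the sign of $y$ for $|y|\ge\frac12$. Given $\beta>0$, let $f\in C^2_c(\R)$ satisfy $|f|\le\frac12$ and $f(x)=\frac12x^{2\beta+3}\sin(x^{-\beta})$ on $(0,1]$. Consider
\begin{align*}
H^{\rm I}&=\tfrac12p^2+\tfrac12q^2+2-P(y)+f(x)\chi(y),&u_0^{\rm I}&=4\min\{|x+1|,1\},\\
H^{\rm II}&=\tfrac12p^2+p\chi(y)+\tfrac12q^2+3-P(y)-\tfrac{x^2}{1+x^2},&u_0^{\rm II}&=\min\{|x|,1\}.
\end{align*}
Both satisfy \cite[Assumption 2.1]{CM} with $\gamma=2$. The first satisfies Assumption \ref{B}. For small $\rho$, the second satisfies all of Assumption \ref{A} except the convexity in (A3).

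\begin{theorem}\label{T4}
Estimate \eqref{CMest} fails for both problems. More precisely:
\begin{itemize}
\item[($i$)] For the first, $u^\eps(1,1,1)-\ub(1,1)\ge C^{-1}\eps^{(2\beta+4)/(3\beta+4)}$. Moreover, the function $b\mapsto\sup_{0<\eps\le1}\eps^{-1}\big(u_b^\eps(1,1,1)-\ub_b(1,1)\big)$ is not in $L^m(B_\rho)$ if $m>2+4/\beta$.
\item[($ii$)] For the second and all small $|b|$, $u_b^\eps(1,0,1)$ has a limit $\alpha_b$ as $\eps\to0$, and $u_b^\eps(1,0,1)-\alpha_b\ge C^{-1}\eps^{2/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
($i$) Let $(\xi,\zeta)$ be a minimizer in \eqref{value}. The curve $s\mapsto(2s-1,1)$ has action at most $\frac12$, while any curve with $\xi(0)\ge0$ has action at least $\frac32$. So $\xi$ crosses $[0,1]$, and $|\dot\xi|\le C$ by Lemma \ref{LA}.

Here $W=P+|f|-f\chi$. Thus $W\ge1$ for $|y|\le\frac12$, and $W\ge|f(x)|$ whenever $y\operatorname{sign}f(x)\le\frac12$. Let $x_k=(k\pi)^{-1/\beta}$. On the intervals $(x_{k+1},x_k)$ the sign of $f$ alternates, and the integral of $|f|$ is at least $C^{-1}k^{-3-4/\beta}$.

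For $k\ge1$, let $I_k$ be the time interval between the first visits of $\xi$ to $x_{2k+2}$ and to $x_{2k}$. If $\zeta\le\frac12$ throughout $I_k$, or $\zeta\ge-\frac12$ throughout $I_k$, then $\int_{I_k}W\,ds\ge C^{-1}k^{-3-4/\beta}$. Otherwise $\zeta$ crosses $[-\frac12,\frac12]$, which contributes at least $\eps$ to \eqref{excess}. Hence
\[
u^\eps-\ub\ge C^{-1}\sum_{k\ge1}\min\{\eps,k^{-3-4/\beta}\}\ge C^{-1}\eps^{(2\beta+4)/(3\beta+4)} .
\]
Since $u^\eta\to\ub$ by Corollary \ref{C1}($iii$), this contradicts \eqref{CMest}.

If the function in the statement were in $L^m$, it would be at most $C\delta^{-1/m}$ at some $|b|<\delta$. Then $u^\eps-\ub\le C(\delta+\eps\delta^{-1/m})$ for all small $\delta$, so $u^\eps-\ub=O(\eps^{m/(m+1)})$. This is impossible for $m>2+4/\beta$.

($ii$) Let $m_\pm=\min_{\pm y\ge1/2}(P-b\Phi)$, which is $O(|b|)$, and set
\begin{gather*}
\varpi=\tfrac12(m_+-m_-),\qquad\alpha_b=\tfrac12(m_++m_-)-\tfrac12\varpi^2-3,\\
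P_b=P-b\Phi-\varpi\chi-\tfrac12(m_++m_-).
\end{gather*}
For small $|b|$ the function $P_b$ is nonnegative, has a zero in each half-line $\pm y\ge\frac12$, and is at least $\frac12$ on $[-\frac34,\frac34]$. Completing the square, the action of a curve with $\xi(1)=0$ equals
\[
\alpha_b+\big[u_0(\xi(0))-\varpi\xi(0)\big]+\int_0^1\Big(\frac{g^2}2+\frac{\xi^2}{1+\xi^2}+\frac{\eps^2}2\dot\zeta^2+P_b(\zeta)\Big)ds,
\]
where $g=\dot\xi-\chi(\zeta)-\varpi$.

Let $\zeta$ alternate between the two zeros of $P_b$ with period $1/n$, in proportions for which $\chi(\zeta)+\varpi$ has mean zero. Insert affine transitions of duration $\eps$ at the jumps and at the final point, and define $\xi$ by $g=0$. Then $|\xi|\le C/n+Cn\eps$. This shows $\limsup_{\eps\to0}u^\eps_b\le\alpha_b+C/n$ for every $n$.

For a minimizer, $|\xi|\le C$ by Lemma \ref{LA}, so the bracket is nonnegative when $|b|$ is small. We claim that each interval $I\subset[0,1]$ of length $\tau=\eps^{1/3}$ contributes at least $\eps/C$ to the integral. If $|\zeta|\le\frac34$ on $I$, the contribution is at least $\tau/2$. If $|\zeta|$ crosses $[\frac12,\frac34]$, it is at least $\eps/4$. Otherwise $|\zeta|\ge\frac12$ on $I$, so $\chi(\zeta)$ is constant and equal to $\pm1$. With $\psi$ the tent function of height $1$ on $I$,
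\[
\frac\tau4\le\Big|\int_I(\dot\xi-g)\psi\,ds\Big|\le2\tau^{-1/2}\big(\|\xi\|_{L^2(I)}+\|g\|_{L^2(I)}\big),
\]
so the contribution is at least $\tau^3/C$. Summing over $\lfloor1/\tau\rfloor$ intervals completes the proof.
\end{proof}

\begin{remark}
We do not know whether a generic rate $\eps$ holds without (A2).
\end{remark}

\appendix
\section{A priori estimates}\label{App}

\begin{lemma}\label{LA}
Let $b\in B_\rho$ and $t\in(0,T]$.
\begin{itemize}
\item[($i$)] Under (A1) and (A4), minimizers in \eqref{value} satisfy $|(\dot\xi,\eps\dot\zeta)|\le Ct^{-1/\gamma'}$.
\item[($ii$)] Under Assumption \ref{A}, optimal pairs satisfy $|\dot\xi|\le C$. Moreover, $p=\partial_vL(\xi,\zeta,\dot\xi,0)$ agrees a.e.\ with a $C$-Lipschitz function, and $\dot p=\partial_xL(\xi,\zeta,\dot\xi,0)$. Here $C$ depends on $u_0$ only through its Lipschitz constant.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega=(\dot\xi,\eps\dot\zeta)$ in case ($i$) and $\omega=(\dot\xi,0)$ in case ($ii$). In case ($ii$) the pair minimizes $\ub_0(\xi(0))+\int_0^tL_b(\xi,\zeta,\omega)\,ds$ among pairs with $\xi(t)=x$ and $\zeta$ measurable. Let $\Pi=\partial_{(v,w)}L(\xi,\zeta,\omega)$. Convexity and (A1) give
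\[
|\Pi|\le C(1+|\omega|^{\gamma'-1}),\quad|\Pi||\omega|\ge C^{-1}|\omega|^{\gamma'}-C,\quad H_b(\xi,\zeta,\Pi)\ge C^{-1}|\Pi|^\gamma-C .
\]
So the energy $E=\langle\Pi,\omega\rangle-L_b=H_b(\xi,\zeta,\Pi)$ satisfies
\[
C^{-1}|\omega|^{\gamma'}-C\le E\le C(1+|\omega|^{\gamma'}).
\]
For $\psi\in C_c^\infty(0,t)$, compose the pair with the inverse of $s\mapsto s+\lambda\psi(s)$. The integral becomes
\[
\int_0^tL_b\Big(\xi,\zeta,\frac\omega{1+\lambda\dot\psi}\Big)(1+\lambda\dot\psi)\,ds .
\]
Its derivative at $\lambda=0$, which exists by dominated convergence, is $-\int E\dot\psi\,ds$ and must vanish. Thus $E$ is a.e.\ constant, and
\[
\|\omega\|_\infty^{\gamma'}\le C\Big(1+\frac1t\int_0^t|\omega|^{\gamma'}ds\Big).
\]
Now compare with a constant curve. In case ($i$), the boundedness of $u_0$ gives $\int_0^t|\omega|^{\gamma'}\le C$. In case ($ii$), the Lipschitz continuity of $\ub_0$ gives $\int_0^t|\dot\xi|^{\gamma'}\le Ct+C\int_0^t|\dot\xi|$, hence $\int_0^t|\dot\xi|^{\gamma'}\le Ct$. This proves both velocity bounds. The statement on $p$ is the Euler-Lagrange equation for variations of $\xi$ with $\zeta$ fixed.
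\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}($i$)]
Let $(\xi,\zeta)$ be a minimizer for $u_b^\eps(t,x,y)$. It is Lipschitz by Lemma \ref{LA}, so it solves the Euler-Lagrange equation. The momentum $q=\partial_wL(\xi,\zeta,\omega)$ satisfies $|q|\le C(1+|\omega|^{\gamma'-1})\le Ct^{-1/\gamma}$. Using $\big(\xi(s),\zeta(s)+\frac st(y'-y)\big)$ as a competitor, we get for $|y'-y|\le1$
\[
u_b^\eps(t,x,y')-u_b^\eps(t,x,y)\le\eps\langle q(t),y'-y\rangle+C_t|y'-y|^2,
\]
with $C_t$ independent of $y$. Subdividing the segment between two given points into small pieces removes the quadratic term.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} A. A. Agrachev and R. V. Gamkrelidze, \emph{Symplectic geometry for optimal control}, in Nonlinear Controllability and Optimal Control, Dekker, 1990.
\bibitem{AM} A. A. Agrachev and M. Motta, \emph{Second order optimality conditions for piecewise regular extremals in optimal control}, arXiv:2607.10434.
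\bibitem{AB} O. Alvarez and M. Bardi, \emph{Ergodicity, stabilization, and singular perturbations for Bellman-Isaacs equations}, Mem. Amer. Math. Soc. 204 (2010).
\bibitem{CM} P. Cannarsa and C. Mendico, \emph{Rate of convergence for first-order singular perturbation problems: Hamilton-Jacobi-Isaacs equations and mean field games of acceleration}, arXiv:2402.11521.
\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{CGPT} M. Caponigro, R. Ghezzi, B. Piccoli and E. Tr\'elat, \emph{Regularization of chattering phenomena via bounded variation control}, arXiv:1303.5796.
\bibitem{CDI} I. Capuzzo-Dolcetta and H. Ishii, \emph{On the rate of convergence in homogenization of Hamilton-Jacobi equations}, Indiana Univ. Math. J. 50 (2001).
\bibitem{CG} R. Cristoferi and G. Gravina, \emph{Sharp interface limit of a multi-phase transitions model under nonisothermal conditions}, arXiv:2001.06852.
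\bibitem{DW} A. Dom\'inguez Corella and G. Wachsmuth, \emph{Stability and genericity of bang-bang controls in affine problems}, arXiv:2307.05418.
\bibitem{HanJang} Y. Han and J. Jang, \emph{Rate of convergence in periodic homogenization for convex Hamilton-Jacobi equations with multiscales}, Nonlinearity 36 (2023).
\bibitem{Lions} P.-L. Lions, \emph{Regularizing effects for first-order Hamilton-Jacobi equations}, Applicable Anal. 20 (1985).
\bibitem{LTY} Z. Liu, H. V. Tran and Y. Yu, \emph{Sharp global and almost everywhere convergence rates for periodic homogenization of viscous quadratic Hamilton-Jacobi equations}, arXiv:2604.19948.
\bibitem{Mane} R. Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity 9 (1996).
\bibitem{Modica} L. Modica, \emph{The gradient theory of phase transitions and the minimal interface criterion}, Arch. Rational Mech. Anal. 98 (1987).
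\bibitem{Muller} S. M\"uller, \emph{Singular perturbations as a selection criterion for periodic minimizing sequences}, Calc. Var. Partial Differential Equations 1 (1993).
\bibitem{NS} T. Nguyen and A. Siconolfi, \emph{Singularly perturbed control systems with noncompact fast variable}, arXiv:1507.02176.
\bibitem{Sternberg} P. Sternberg, \emph{The effect of a singular perturbation on nonconvex variational problems}, Arch. Rational Mech. Anal. 101 (1988).
\bibitem{TY} H. V. Tran and Y. Yu, \emph{Optimal convergence rate for periodic homogenization of convex Hamilton-Jacobi equations}, arXiv:2112.06896.
\bibitem{Tu} S. N. T. Tu, \emph{Rate of convergence for periodic homogenization of convex Hamilton-Jacobi equations in one dimension}, arXiv:1808.06129.
\bibitem{Weiss} G. S. Weiss, \emph{A homogeneity improvement approach to the obstacle problem}, Invent. Math. 138 (1999).
\end{thebibliography}

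\end{document}
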